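# The Convex Geometry of Symmetric Tensor Factorization up to Rank $n^{3/2}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—Atomic norm minimization factorizes a symmetric third order tensor by finding the measure of least mass with prescribed third moments. Li and Tang stated a recovery guarantee for incoherent factors in $\mathbb R^n$ up to rank $n^{17/16}/\mathrm{polylog}(n)$. Under weaker deterministic assumptions on the factors, we prove exact recovery up to rank $n^{3/2}/\mathrm{polylog}(n)$ for almost all sign patterns of the coefficients, and up to rank $n^{5/4}/\mathrm{polylog}(n)$ for all of them. In both ranges a semidefinite relaxation of polynomial size is also exact. We show that the exponent $3/2$ is optimal under these assumptions, and that exceptional sign patterns can already occur at rank $n^{4/3}$.**

## I. Introduction

A third order tensor can determine its rank-one factors even when they outnumber the dimension. This makes tensors useful for estimating overcomplete models from moments. Uniqueness alone gives no way to find the factors, however, so it is natural to ask when a convex program finds them.

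### A. Symmetric Tensor Decomposition

Consider
$$T^\star=\sum_{p=1}^r c_p\,u_p^{\otimes3},\qquad u_p\in\mathbb S^{n-1},\quad c_p\neq0. \tag{1}$$
Write $U=[u_1\ \cdots\ u_r]$ and $s_p=\operatorname{sign}(c_p)$. The task is to recover the signed factors $s_pu_p$ and the weights $|c_p|$ from $T^\star$. We keep $U$ and $s$ separate because the signs affect the answer. We address two questions:

- Up to what rank do deterministic conditions on $U$ guarantee recovery by atomic norm minimization?
- In that range, can a program of polynomial size replace this infinite-dimensional one?

### B. Our Contributions

Theorem 1 of Li and Tang [10] gives recovery up to rank $n^{17/16}/\mathrm{polylog}(n)$ under incoherence, a spectral norm bound and a Gram isometry condition. We replace the isometry by a lower bound on one eigenvalue. For **every** $U$ meeting the resulting assumptions, we prove recovery up to rank $n^{3/2}/\mathrm{polylog}(n)$ for all but a fraction $n^{-10}$ of the sign patterns. Up to rank $n^{5/4}/\mathrm{polylog}(n)$ there are no exceptions. The weights are arbitrary, and a fixed level of the moment hierarchy is exact.

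Our second result shows that the exponent $3/2$ cannot be raised, and that no guarantee covering all signs can reach rank $n^{4/3}$. The optimal exponent for almost all signs is therefore $3/2$. For all signs it lies in $[5/4,4/3]$, and we leave its value open.

### C. Related Works

**Tensor Decomposition.** Assumptions of the kind used here appear in Anandkumar, Ge and Janzamin [1]. For independent random factors, Ge and Ma [5] and Ma, Shi and Steurer [11] obtained approximate recovery up to rank $n^{3/2}/\mathrm{polylog}(n)$ by sum-of-squares methods. Jha, Mazzali and Xu [6] recover random factors approximately beyond that rank, in superpolynomial time. We take from [5] the unfolding (13), its elementary bound up to rank $n^{5/4}$, and its analysis by decoupling. Lemma 1 adapts their Cauchy–Schwarz argument.

**Atomic Norm Minimization.** Our pre-certificate is that of [10] and of its nonsymmetric counterpart [9], but we use none of their estimates. The moment relaxations come from Tang and Shah [15] and Nie [12].

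The closest result is due to Kivva and Potechin [7]. They prove exactness up to rank $n^{3/2}/\mathrm{polylog}(n)$ for *nonsymmetric* tensors whose $3r$ factors are *independent and uniform*, and they leave the symmetric case open. We reach the same exponent for deterministic symmetric factors, with randomness only in the $r$ signs. The symmetric random case follows as a corollary. Our relaxation has degree 16, whereas theirs has degree 4. The completion of the square in Lemma 2 follows [7] and Potechin and Steurer [13].

**Random Signs.** Combining a deterministic dictionary with random signs is a standard model in sparse recovery; see [3], [14].

## II. The Convex Geometry of Exact Recovery

### A. Problem Formulation

The tensor $T^\star$ is the third moment of $\nu^\star=\sum_p|c_p|\,\delta_{s_pu_p}$. Its atomic norm is the value of
$$\operatorname*{minimize}_{\nu\ge0}\ \nu(\mathbb S^{n-1})\quad\text{subject to}\quad\int_{\mathbb S^{n-1}}x^{\otimes3}\,d\nu=T^\star. \tag{2}$$

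### B. Connection to Semidefinite Programming

Let $\mathcal L$ range over linear functionals on polynomials of degree at most 16, viewed as functions on the sphere. The following relaxation of (2) is a semidefinite program of size $n^{O(1)}$:
$$\operatorname*{minimize}_{\mathcal L}\ \mathcal L(1)\quad\text{subject to}\quad\mathcal L(x^{\otimes3})=T^\star,\quad\mathcal L(g^2)\ge0\ \ (\deg g\le8). \tag{3}$$
We call $(U,s)$ **exact** if, for every $c$ with signs $s$:

- $\nu^\star$ is the unique solution of (2);
- $\nu^\star$ solves (3), and every solution of (3) agrees with it on polynomials of degree at most 8.

These moments reveal the factors by simultaneous diagonalization [8]. Put $M_g=\mathcal L\big(g(x)(x\otimes x)(x\otimes x)^\top\big)$ and take a generic linear form $g$. Assumption III below makes the vectors $u_p\otimes u_p$ linearly independent. The nonzero eigenvalues of $M_gM_1^\dagger$ are then the distinct numbers $g(s_pu_p)$, with eigenvectors $u_p\otimes u_p$.

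### C. Main Result I

Let $n\ge3$, $G=U^\top U$ and $H=G\odot G$, where $\odot$ is the entrywise product. The assumptions involve one parameter $\tau\ge2$.

**Assumption I: Incoherence.** $\max_{p\ne j}|G_{pj}|\le\tau/\sqrt n$.

**Assumption II: Bounded spectral norm.** $\|U\|^2\le\tau^2(1+r/n)$.

**Assumption III: Gram lower bound.** $\lambda_{\min}(H)\ge1/\tau$.

**Theorem 1.** *There is an absolute constant $C_0$ such that the following hold for every $U$ satisfying Assumptions I–III.*

*(a) If $n+r\le n^{3/2}/(\tau^{C_0}\log n)$, then $(U,s)$ is exact for all but a fraction $n^{-10}$ of $s\in\{\pm1\}^r$.*

*(b) If $n+r\le n^{5/4}/\tau^{C_0}$, then $(U,s)$ is exact for every $s$.*

**Corollary 1.** *There is an absolute constant $c_0>0$ such that the conclusion of Theorem 1(a) holds for every real equiangular tight frame with $r\le c_0n^{3/2}/\log n$. If the factors are instead independent and uniform on the sphere, and $r\le n^{3/2}/\mathrm{polylog}(n)$, then $(U,\mathbf 1)$ is exact with probability $1-o(1)$.*

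*Remark:* The Gram isometry condition of [10] is $\|H-I\|\le\mathrm{polylog}(n)\sqrt r/n$. In the range considered there, the assumptions of [10] imply ours with $\tau=\mathrm{polylog}(n)$. Part (b) therefore contains their Theorem 1.

Weakening this condition is essential. Since $\mathbf 1^\top H\mathbf 1=\|UU^\top\|_F^2\ge r^2/n$, we always have $\|H-I\|\ge r/n-1$. The isometry condition thus forces $r\le n+\sqrt n\,\mathrm{polylog}(n)$, even for random factors.

### D. Proof: Dual Certificate Construction

**Notation.** Set
$$\mu=\tau/\sqrt n,\qquad L=\tau\sqrt{1+r/n},\qquad\varepsilon=\mu L,\qquad\eta=\mu L^2. \tag{4}$$
Then $\mu\sqrt r\le L$ and $\varepsilon\le\eta$. In case (a), $\eta\log n\le\tau^{3-C_0}$. In case (b), $\eta L^2\le\tau^{5-2C_0}$. The letter $C$ denotes a quantity $\tau^{O(1)}$ that may change from line to line, with an exponent independent of $C_0$. We may therefore assume $C\eta\le1/2$ whenever needed.

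We write $D_v=\operatorname{diag}(v)$, and $\operatorname{col}(Y)$ for the largest Euclidean norm of a column of $Y$. Between symmetric matrices, $\le$ is the semidefinite order.

Let $K=H^{-1}-I=-H^{-1}(H-I)$, with columns $k_p$. From $\sum_jG_{pj}^2\le L^2$ and $(KH)_{pp}=0$ we obtain
$$\operatorname{col}(H-I)\le\varepsilon,\qquad\|K\|\le\tau,\qquad\operatorname{col}(K)\le\tau\varepsilon,\qquad|K_{pp}|\le\tau\varepsilon^2. \tag{5}$$
We will also use
$$\|UD_vU^\top\|_F^2=v^\top Hv\le\|v\|^2+\mu^2\|v\|_1^2. \tag{6}$$

For polynomials in $x$, and possibly in a second vector $z$, write $f\preceq g$ if $g-f$ equals a sum of squares whenever $\|x\|=1$. The *degree* of this inequality is the largest degree of those squares. A nonnegative quadratic form evaluated at polynomials is a sum of squares. So is the gap in the Cauchy–Schwarz inequality.

Put $a=U^\top x$, $b=U^\top z$ and $a^2=a\odot a$. Define
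$$\lambda=H^{-1}a^2,\qquad\Omega=xx^\top-UD_\lambda U^\top,\qquad\Phi=\|x-UD_s\lambda\|^2+\|\Omega\|_F^2. \tag{7}$$
At $x=s_pu_p$ we have $\lambda=e_p$ and $\Phi=0$.

**Proposition 1.** *Suppose a cubic form $q$ satisfies $q(s_pu_p)=1$ for all $p$, and that, in degree 16,*
$$\Phi\preceq4(1-q), \tag{8a}$$
$$\sum_p\lambda_p^2\|x-s_pu_p\|^2\preceq C\Phi. \tag{8b}$$
*Then $(U,s)$ is exact.*

*Proof:* Every feasible $\mathcal L$ has $\mathcal L(q)=\sum_p|c_p|$, so $\mathcal L(1)\ge\sum_p|c_p|+\mathcal L(\Phi)/4$. Hence $\nu^\star$ is optimal in both programs, and every optimizer has $\mathcal L(\Phi)=0$.

By (8b) and Cauchy–Schwarz for $\mathcal L$, an optimizer annihilates $\Omega g$ and $\lambda_p(x-s_pu_p)g$ whenever $\deg g\le8$. Since $\operatorname{tr}\Omega=1-\sum_p\lambda_p$ on the sphere,
$$\mathcal L(g)=\sum_p\mathcal L(\lambda_pg)=\sum_p\mathcal L(\lambda_p)\,g(s_pu_p).$$
The $u_p^{\otimes2}$ are linearly independent, and hence so are the $u_p^{\otimes3}$. The moment constraint now gives $\mathcal L(\lambda_p)=|c_p|$.

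An optimal measure is supported on the zeros of $\Phi$. At such a zero $\sum_p\lambda_p=1$, so (8b) forces $x=s_pu_p$ for some $p$. Linear independence again fixes the weights. ∎

#### 1) A Pre-certificate

Define linear operators on $\mathbb R^{n\times r}$, with the Frobenius inner product, by
$$\mathcal HA=AH,\qquad(\mathcal NA)e_p=\sum_jG_{pj}\langle Ae_j,u_p\rangle u_j.$$
Split $\mathcal N=\mathcal P+\mathcal T$ into the term $j=p$ and the terms $j\ne p$. Then $\mathcal P$ is an orthogonal projection. Also,
$$\langle A',\mathcal TA\rangle=\sum_{p\ne j}G_{pj}\langle Ae_j,u_p\rangle\langle A'e_p,u_j\rangle\le\mu\|U^\top A\|_F\|U^\top A'\|_F,$$
so $\mathcal T$ is self-adjoint with $\|\mathcal T\|\le\eta$. Consequently $\|\mathcal N\|\le2$, and both $\mathcal M=\mathcal H+2\mathcal N$ and $\mathcal H-\mathcal T$ have smallest eigenvalue at least $1/(2\tau)$. The definition also gives
$$\mathcal N(UD_v)=UD_vH,\qquad\mathcal N(yw^\top)=(UD_wU^\top)\,UD_{U^\top y}. \tag{9}$$

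The cubic form $q(x)=x^\top Aa^2$ has gradient $(\mathcal MA)e_p$ at $\pm u_p$. Choose $A=3\mathcal M^{-1}(UD_s)$. Then $\nabla q(s_pu_p)=3s_pu_p$, and Euler's identity gives $q(s_pu_p)=1$.

Write $A=UD_s+B$. By (9),
$$BH+2\mathcal NB=3UD_s(I-H). \tag{10}$$
Since $I-H=KH$, this yields two formulas:
$$B=3UD_sK-2(\mathcal NB)H^{-1},\qquad B=\mathcal S(UD_sK). \tag{11}$$
Here $\mathcal S=3(\mathrm{Id}-2\mathcal M^{-1}\mathcal N)$ does not depend on $s$, and $\|\mathcal S\|\le C$.

#### 2) Certified Bounds

Call a vector-valued symmetric bilinear map $f(x,z)$ **$\kappa$-bounded** if $\|f(x,z)\|^2\preceq\kappa^2\|z\|^2$, using squares of polynomials that are linear in $z$ and of degree at most two in $x$. The sum of a $\kappa$-bounded and a $\kappa'$-bounded map is $(\kappa+\kappa')$-bounded. Call a matrix $Y$ with $r$ columns $\kappa$-bounded if the map $Y(a\odot b)$ is.

**Lemma 1.** *The identity matrix is $2$-bounded. Every $Y$ is both $L^2\operatorname{col}(Y)$-bounded and $(L\operatorname{col}(Y)+\sqrt\eta\,\|Y\|)$-bounded. In particular, $K$ is $C\sqrt\eta$-bounded.*

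*Proof:* Let $v$ be a vector of polynomials and let $|S_{pj}|\le\sigma$. Summing the inequalities $\pm2(a_pv_j)(a_jv_p)\preceq a_p^2v_j^2+a_j^2v_p^2$ gives
$$\sum_{p,j}S_{pj}\,a_pv_p\,a_jv_j\preceq\sigma\|a\|^2\|v\|^2\preceq\sigma L^2\|v\|^2. \tag{12}$$
Taking $S=Y^\top Y$ and $v=b$ proves the bound $L^2\operatorname{col}(Y)$.

Next let $Y\neq0$, $w=Y(a\odot b)$ and $v=Y^\top w$, so that $\|w\|^2=\langle z,U(a\odot v)\rangle$. By (12) with $S=G-I$,
$$\|U(a\odot v)\|^2\preceq\sum_pa_p^2v_p^2+\eta\|v\|^2\preceq\kappa^2\|w\|^2,$$
where $\kappa^2=L^2\operatorname{col}(Y)^2+\eta\|Y\|^2$. For $Y=I$ we may instead take $\kappa^2=1+\eta$, because $a_p^2\preceq1$. In either case
$$2\|w\|^2\preceq\kappa^2\|z\|^2+\kappa^{-2}\|U(a\odot v)\|^2\preceq\kappa^2\|z\|^2+\|w\|^2.$$
The claim about $K$ follows from (5). ∎

#### 3) Boundedness of the Pre-certificate

Following [5], define
$$R=\sum_{p\ne j}s_ps_jG_{pj}\,(u_pu_p^\top)\otimes(u_ju_j^\top). \tag{13}$$
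The next lemma turns approximate bounds into an exact certificate. The squares $\lambda_p^2$ serve as polynomial weights for the regions near the factors, and $\|\Omega\|_F^2$ serves as the weight for the far region.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Suppose $\sqrt\eta\le\delta\le\tau^{-C_1}$, $\|R\|\le\delta$, and both $UD_sK$ and $B$ are $\delta$-bounded. Then (8a) and (8b) hold in degree 16.*

*Proof:* Replace $u_p$ by $s_pu_p$ and $s$ by $\mathbf 1$. This changes none of $H$, $\mathcal N$, $B$, $R$, $q$, $\Phi$, so we may assume $s=\mathbf 1$. Since
$$\|U(a\odot b)\|^2=\|a\odot b\|^2+\langle x\otimes z,R(z\otimes x)\rangle,$$
the matrix $U$ is $C$-bounded. Hence so is the map $\phi(x,z)=U(I+K)(a\odot b)$. Put $\hat x=\phi(x,x)=U\lambda$.

*Step 1: Proof of (8b).* Let $y_p=x-a_pu_p$, and let $\Xi=x\lambda^\top-UD_{\lambda\odot a}$ be the matrix with columns $\lambda_py_p$. Then $\mathcal P\Xi=0$, and (9) gives
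$$(\mathcal H-\mathcal T)\Xi=(\mathcal H-\mathcal N)(x\lambda^\top)=\Omega UD_a.$$
Row $i$ of the right side is $a\odot U^\top\Omega e_i$. Applying Lemma 1 to the identity matrix with $z=\Omega e_i$, we get, in degree 8,
$$\sum_p\lambda_p^2\|y_p\|^2\preceq C\|\Omega UD_a\|_F^2\preceq C\|\Omega\|_F^2.$$
Next, $\phi(u_p,u_p)=u_p$ implies
$$x-u_p=(x-\hat x)+\phi(x,y_p)+a_p\phi(u_p,y_p)-(1-a_p^2)u_p.$$
On the sphere $\|y_p\|^2=1-a_p^2$, and $(1-a_p^2)^2\preceq1-a_p^2$. Thus $\|x-u_p\|^2\preceq C\|x-\hat x\|^2+C\|y_p\|^2$. Multiply by $\lambda_p^2$, sum over $p$, and use $\|\lambda\|^2\preceq C$. This proves (8b) in degree 10.

*Step 2: Completing the square.* On the sphere $\|\Omega\|_F^2=1-\langle\lambda,a^2\rangle$. Expanding $\Phi$ therefore gives $2(1-q)=\Phi-\psi$, where
$$\psi=2\langle x,(B-UK)a^2\rangle+\langle UKa^2,Ua^2+\hat x\rangle+\langle x\otimes x,R(x\otimes x)\rangle-\langle a^2,Ka^2\rangle. \tag{14}$$
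Both $\Phi$ and $1-q$ have zero value and zero tangential gradient at each $u_p$. Hence so does $\psi$.

Also put $\chi=\langle\lambda,Ka^2\rangle$. It vanishes at each $u_p$, and on the sphere
$$1+\chi=\|\Omega\|_F^2+\sum_p\lambda_p^2. \tag{15}$$

*Step 3: Bounds around one factor.* Call $f$ a $\kappa$-map if $f(x)=\tilde f(x,x)$ with $\tilde f$ $\kappa$-bounded, or if $f(x)=x$ and $\kappa=1$. Each inner product in $\psi$ and $\chi$ pairs a $C$-map with a $C\delta$-map.

Fix $u=u_p$ and let $h=x-u$. A $\kappa$-map satisfies
$$\|f\|^2\preceq\kappa^2,\qquad\|f-f(u)\|^2\preceq4\kappa^2\|h\|^2.$$
In the quadratic case the second bound follows from $f-f(u)=\tilde f(x,h)+\tilde f(u,h)$. Write $f=f(u)+f_1(h)+f_2(h)$, with $f_1$ linear and $f_2$ quadratic. Then $\|f_1(h)\|\le2\kappa\|h\|$ and $\|f_2(h)\|\le\kappa\|h\|^2$.

If $g$ is a $\kappa'$-map, then $\pm\langle f,g\rangle\preceq\kappa\kappa'$. The gradient of $\langle f,g\rangle$ at $u$ has norm at most $4\kappa\kappa'$. The remainder after the constant and linear terms is
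$$\varrho=\langle f_2(h),g(u)\rangle+\langle f(u),g_2(h)\rangle+\langle f-f(u),\,g-g(u)\rangle.$$
Its first two terms are quadratic forms in $h$, so $\pm\varrho\preceq6\kappa\kappa'\|h\|^2$.

Sum these expansions over the terms of (14). By Step 2, the constant term vanishes and the gradient equals $tu$ with $|t|\le C\delta$. On the sphere the linear term is $t\langle u,h\rangle=-t\|h\|^2/2$. We conclude that, in degree 6,
$$\pm\psi\preceq C\delta,\qquad\pm\psi\preceq C\delta\|x-u_p\|^2,\qquad\pm\chi\preceq C\delta\le\tfrac12.$$
Moreover, with $g=Ka^2$ we have $\chi=\langle\lambda-\lambda(u),g\rangle+\langle\lambda(u),g-g(u)\rangle$. Cauchy–Schwarz gives, in degree 10,
$$\chi^2\preceq C,\qquad\chi^2\preceq C\|x-u_p\|^2.$$

*Step 4: Combining the regions.* Multiply (15) by $\psi$ or by $\chi^2$. Use the constant bound from Step 3 on the term $\|\Omega\|_F^2$, and the bound around $u_p$ on the term $\lambda_p^2$. With (8b), this yields
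$$(1+\chi)\psi\preceq C\delta\,\Phi,\qquad\chi^2\preceq2(1+\chi)\chi^2\preceq C\Phi,$$
in degrees 10 and 14 respectively. Since $0\preceq1-\chi\preceq2$ in degree 6, we obtain, in degree 16,
$$\psi=(1-\chi)(1+\chi)\psi+\chi^2\psi\preceq C\delta\,\Phi\preceq\Phi/2.$$
The last step holds for large $C_1$. Now $2(1-q)=\Phi-\psi$ gives (8a). ∎

#### 4) Arbitrary Signs

**Lemma 3.** *Suppose $\eta L^2\le1$. For every $s$, we have $\|R\|\le\eta L^2$, and both $UD_sK$ and $B$ are $C\sqrt\eta\,L$-bounded.*

*Proof:* Again assume $s=\mathbf 1$. The first claim follows from $\pm R\le\mu\,(UU^\top)\otimes(UU^\top)$.

By (5), $\operatorname{col}(UK)\le C\eta$ and $\|UK\|\le CL$. By Lemma 1, it suffices to prove the same two bounds for $B$. Let $\beta=\operatorname{col}(B)$.

The second formula in (11) gives $\|B\|_F\le C\sqrt r\,\eta\le CL^3$. Hence $\|\mathcal TB\|_F\le C\eta L^3\le CL$. Also $\|\mathcal PB\|\le L\beta$. The first formula in (11) now gives $\|B\|\le CL(1+\beta)$.

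Column $p$ of (10) reads
$$(I+2u_pu_p^\top)Be_p=-(B+3U)(H-I)e_p-2(\mathcal TB)e_p.$$
Since $\|(\mathcal TB)e_p\|\le L\mu\|B^\top u_p\|\le\varepsilon\|B\|$, we get $\beta\le3\varepsilon(\|B\|+L)\le C\eta(1+\beta)$. Therefore $\beta\le C\eta$ and $\|B\|\le CL$. ∎

#### 5) Random Signs

The Frobenius bound on $B$ is too weak beyond rank $n^{5/4}$. We use instead that $B$ is linear in $s$. After removing one explicit term with very short columns, we bound the two matrix variances of what remains.

**Lemma 4.** *Under the hypothesis of Theorem 1(a), let $s$ be uniform in $\{\pm1\}^r$. With probability at least $1-n^{-10}$, we have $\|R\|\le C\eta\log n$, and both $UD_sK$ and $B$ are $C\sqrt{\eta\log n}$-bounded.*

*Proof:* Let $m=\lceil12\log n\rceil$. We use two standard facts.

First, let $X=\sum_ps_pX_p$ with fixed $d_1\times d_2$ coefficients, and put $\sigma^2=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}$. Then $\mathbb P(\|X\|\ge t)\le(d_1+d_2)e^{-t^2/2\sigma^2}$ [16, Theorem 1.5]. For $d_1,d_2\le n^2$, integration gives
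$$(\mathbb E\|X\|^m)^{1/m}\le C\sqrt m\,\sigma. \tag{16}$$
Second, let $s'$ be an independent copy of $s$. The $L^m$ norm of $\|\sum_{p\ne j}s_ps_jX_{pj}\|$ is at most an absolute constant times that of $\|\sum_{p\ne j}s_ps'_jX_{pj}\|$ [4, Theorem 3.1.1].

By Markov's inequality, a random variable exceeds $e$ times its $L^m$ norm with probability at most $n^{-12}$. We will apply this three times.

*Step 1: The matrix $R$.* This step follows [5]. The decoupled version of $R$ is $\sum_ps_p(u_pu_p^\top)\otimes N_p$, where $N_p=\sum_{j\ne p}s_j'G_{pj}u_ju_j^\top$. Given $s'$, it has $\sigma\le L\max_p\|N_p\|$. Each $N_p$ has $\sigma\le\mu L$. Applying (16) twice, and using $r^{1/m}\le2$, gives $(\mathbb E\|R\|^m)^{1/m}\le Cm\eta$.

*Step 2: A variance inequality.* Let $X_i\in\mathbb R^{n\times r}$ be finitely many fixed matrices with Gram matrix $\Gamma$. We claim that
$$\operatorname{tr}\Gamma\le CL^2\ \text{ and }\ \|\Gamma\|_F\le C\quad\Longrightarrow\quad\sum_i\mathbb E\langle X_i,B\rangle^2\le C\eta. \tag{17}$$
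The linear map $s\mapsto UD_sK=\sum_ps_pu_pk_p^\top$ has Gram matrix $S=G\odot K^2$, where $K^2$ is the matrix square. By (5), the diagonal entries of $S$ are at most $C\varepsilon^2$. Its off-diagonal part has Frobenius norm at most
$$\mu\|K\|\|K\|_F\le C\mu\sqrt r\,\varepsilon\le C\eta.$$
By polar decomposition, this linear map is an isometry composed with $S^{1/2}$. The second formula in (11) then gives $(\langle X_i,B\rangle)_i=JS^{1/2}s$ for a fixed matrix $J$ with $JJ^\top\le C\Gamma$. The sum in (17) therefore equals
$$\operatorname{tr}(J^\top JS)\le C\varepsilon^2\operatorname{tr}\Gamma+C\eta\|\Gamma\|_F.$$
Since $\varepsilon L=\eta$, the claim follows.

*Step 3: Variance on the right.* For $w\in\mathbb R^r$, put $\tilde w=H^{-1}w$ and $W=UD_{\tilde w}U^\top$. Then $\|W\|_F^2=w^\top H^{-1}w\le\tau\|w\|^2$. Also $\|Wu_p\|\le|\tilde w_p|+\varepsilon\|\tilde w\|$ and $\tilde w_p=w_p+\langle k_p,w\rangle$. Hence
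$$\sum_p\|Wu_p\|^2\le CL^2\|w\|^2,\qquad\|Wu_p\|^2\le C\big(w_p^2+\varepsilon^2\|w\|^2\big). \tag{18}$$

Take $\|w\|=1$ and $X_i=\mathcal N(e_i\tilde w^\top)$ for $i\le n$. By (9), their Gram matrix is $UD_vU^\top$, where $v_p=\|Wu_p\|^2$. By (18), $\|v\|_1\le CL^2$, $\|v\|_\infty\le C$ and
$$\|v\|^2\le C\sum_pv_p(w_p^2+\varepsilon^2)\le C.$$
With (6), this verifies the hypotheses of (17). Since $\mathcal N$ is self-adjoint, the conclusion reads
$$\mathbb E\|(\mathcal NB)H^{-1}w\|^2\le C\eta. \tag{19}$$

*Step 4: Variance on the left.* Define
$$Z=U(K\odot G),\qquad Y=\mathcal NB-3ZD_s.$$
By (5), $\|Ze_p\|\le|K_{pp}|+L\mu\|k_p\|\le C\varepsilon^2$. In particular, $\|Z\|\le C\sqrt r\,\varepsilon^2\le CL$. We claim that
$$\mathbb E\|Y^\top y\|^2\le C\eta\qquad\text{for every unit vector }y. \tag{20}$$

Put $\alpha=U^\top y$ and $w^{(j)}=\alpha\odot Ge_j$. Then
$$w^{(j)}_j=\alpha_j,\qquad\|w^{(j)}\|^2\le\alpha_j^2+\varepsilon^2,\qquad\sum_j\|w^{(j)}\|^2\le L^4.$$
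By (9), $\mathcal N(ye_j^\top)=u_jw^{(j)\top}$. Also $\langle y,Ze_j\rangle=(Kw^{(j)})_j$. Therefore
$$(Y^\top y)_j=u_j^\top Bw^{(j)}-3s_j(Kw^{(j)})_j.$$
Substitute the first formula in (11). The diagonal term cancels, leaving
$$(Y^\top y)_j=3\sum_{p\ne j}s_pG_{pj}(Kw^{(j)})_p-2\langle X_j,B\rangle,\qquad X_j=\mathcal N\big(u_jw^{(j)\top}H^{-1}\big).$$
Summed over $j$, the variances of the first terms are at most $9\mu^2\|K\|^2L^4\le C\eta^2$. It remains to check the hypotheses of (17) for the Gram matrix $\Gamma$ of the $X_j$.

Let $W_j$ be the matrix associated with $w^{(j)}$ in Step 3. Separate the term $p=j$ and apply (18):
$$\|X_j\|_F^2=\sum_pG_{pj}^2\|W_ju_p\|^2\le C\big(\alpha_j^2+\varepsilon^2\|w^{(j)}\|^2\big).$$
Thus $\operatorname{tr}\Gamma\le C(L^2+\varepsilon^2L^4)\le CL^2$.

Since $\|\mathcal N\mathcal H^{-1}\|\le C$, we have $\Gamma\le C\Gamma_0$, where $\Gamma_0=G\odot(GD_\alpha^2G)$ is the Gram matrix of the $u_jw^{(j)\top}$. Let $\Delta$ be $D_\alpha^2$ plus the off-diagonal part of $\Gamma_0$. Then $\Gamma_0\le\varepsilon^2I+\Delta$. Lemma 1 gives $\|\alpha\odot\alpha\|\le2$, so (6) yields
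$$\|\Delta\|_F\le2+\mu L^2\|UD_\alpha^2U^\top\|_F\le2+\eta\sqrt{4+\eta^2}\le C.$$
Consequently
$$\|\Gamma\|_F^2\le C\operatorname{tr}(\Gamma\Gamma_0)\le C\varepsilon^2\operatorname{tr}\Gamma+C\|\Gamma\|_F\le C(1+\|\Gamma\|_F).$$
Hence $\|\Gamma\|_F\le C$, and (17) proves (20).

*Step 5: Concentration.* By (11), $B=B_1-6ZD_s$, where
$$B_1=3(U-2Z)D_sK-2YH^{-1}.$$
By Lemma 1, $ZD_s$ is $C\eta^2$-bounded. Put $\Sigma=K^2+\eta I$. We claim that both $X=UD_sK$ and $X=B_1$ satisfy
$$\mathbb EXX^\top\le C\eta I,\qquad\mathbb EX^\top X\le C\Sigma. \tag{21}$$

For $X=VD_sK$ with $V\in\{U,Z\}$, the two expectations are
$$\sum_p\|k_p\|^2(Ve_p)(Ve_p)^\top\le C\eta^2I,\qquad\sum_p\|Ve_p\|^2k_pk_p^\top\le CK^2.$$
For $X=YH^{-1}$, the first bound in (21) follows from (20). The second follows from (19), together with $\mathbb E\|ZD_sH^{-1}w\|^2\le C\varepsilon^4\|w\|^2$. Adding these contributions proves the claim.

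Each of the two matrices $X\Sigma^{-1/2}$ is linear in $s$, and by (21) it has $\sigma\le C$. By (16), outside an event of probability $n^{-12}$,
$$\|Xv\|^2\le Cm\big(\|Kv\|^2+\eta\|v\|^2\big)\qquad\text{for all }v.$$
This is an inequality between quadratic forms, so we may substitute $v=a\odot b$. Lemma 1 then shows that $X$ is $C\sqrt{m\eta}$-bounded. The total failure probability is at most $3n^{-12}\le n^{-10}$. ∎

**Combining the Lemmas.** In case (a), Lemma 4 supplies the hypotheses of Lemma 2 with $\delta=C\sqrt{\eta\log n}$. In case (b), Lemma 3 supplies them with $\delta=C\sqrt\eta\,L$. In both cases $\delta\le\tau^{-C_1}$ once $C_0$ is large. Proposition 1 completes the proof of Theorem 1. ∎

### E. Proof of Corollary 1

An equiangular tight frame has $\|U\|^2=r/n$ and $|G_{pj}|=\mu_0\le n^{-1/2}$ for $p\ne j$. Thus $H=(1-\mu_0^2)I+\mu_0^2\mathbf 1\mathbf 1^\top$, and the assumptions hold with $\tau=2$.

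Now take $r\le n^{3/2}$ independent uniform factors. We show that Assumptions I–III hold with $\tau=O(\sqrt{\log n})$ and probability $1-o(1)$. Assumption I follows from spherical concentration. Assumption II follows from the standard bound $\|U\|=O(1+\sqrt{r/n})$ [17, Theorem 5.39].

The matrices $(u_pu_p^\top-I/n)/\sqrt{1-1/n}$ are independent unit vectors in the space of traceless symmetric matrices, which has dimension greater than $r$. They are isotropic up to scaling, and their Gram matrix is $\hat H=(H-\mathbf 1\mathbf 1^\top/n)/(1-1/n)$. For such vectors, [17, Theorem 5.62] gives
$$\mathbb E\|\hat H-I\|=O\Big(\Big(\log r\cdot\mathbb E\max_p\sum_{j\ne p}\hat H_{pj}^2\Big)^{1/2}\Big)=O\Big(\frac{\sqrt{r\log^3n}}{n}\Big)=o(1).$$
Since $H\ge(1-1/n)\hat H$, Assumption III follows.

Finally, multiplying uniform factors by independent signs preserves their joint law. Theorem 1(a) therefore applies. ∎

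## III. The Limits of Convex Recovery

We now show that the rank in Theorem 1(a) is optimal up to logarithms, and that its exceptional sign patterns cannot be removed.

### A. A Necessary Condition

**Proposition 2.** *If $\nu^\star$ solves (2), then for every $w\in\mathbb R^r$,*
$$\Big\|\sum_pw_ps_pu_p\Big\|\le\Big\|\sum_pw_pu_pu_p^\top\Big\|_*, \tag{22}$$
*where $\|\cdot\|_*$ is the matrix nuclear norm.*

*Proof:* The value of (2) is a norm on symmetric tensors. By duality, there is a symmetric tensor $Q$ with $Q(x,x,x)\le1$ on the sphere and $\langle Q,T^\star\rangle=\sum_p|c_p|$. Each $s_pu_p$ then maximizes this cubic with value 1, so $Q(u_p,u_p,\cdot)=s_pu_p$.

Banach's theorem [2] states that a symmetric multilinear form on a Euclidean space attains its norm on the diagonal. Hence $\|Q(x,x,\cdot)\|\le1$ for every unit $x$. Contract $Q$ with the spectral decomposition of $\sum_pw_pu_pu_p^\top$ to obtain (22). ∎

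### B. Main Result II

**Theorem 2.** *Each of the following holds for infinitely many $n$, with a matrix $U$ satisfying Assumptions I–III for $\tau=O(\sqrt{\log n})$.*

*(a) We have $r\le n^{3/2}$, and for all but a fraction $e^{-\Omega(n)}$ of the sign patterns, $\nu^\star$ fails to solve (2), whatever the weights.*

*(b) We have $r\le n^{4/3}$, and $\nu^\star$ fails to solve (2) for every choice of positive coefficients.*

*Remark:* Theorem 2 concerns the whole class defined by Assumptions I–III. It places no upper limit on the rank recoverable for uniformly random factors.

### C. Proof of Theorem 2

#### 1) Two Perturbed Bases

Let $k$ be a large power of two. Let $O=[o_1\ \cdots\ o_k]$ be an orthogonal matrix with entries $\pm k^{-1/2}$, and let $F=[f_1\ \cdots\ f_k]$ have unit columns in $\mathbb R^\rho$. Set $\theta=\frac12\sqrt{\rho/k}$. For $p\le k$, define
$$u_p=(\gamma e_p,\ \sqrt\theta f_p,\ 0,\ t),\qquad u_{k+p}=(\gamma o_p,\ 0,\ \sqrt\theta f_p,\ -t)$$
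in $\mathbb R^k\oplus\mathbb R^\rho\oplus\mathbb R^\rho\oplus\mathbb R$, where $\gamma^2=1-\theta-t^2$. The parameters are as follows.

- For (a), take $\rho=1$, $f_p=1$, $t=0$ and $r=\lfloor k^{3/2}\rfloor$.
- For (b), take $\rho=\lceil k^{1/3}\rceil$, $t=2\theta$ and $r=\lfloor k^{4/3}\rfloor$. Choose $F$ with coherence $O(\sqrt{\log k/\rho})$ and $\|F\|^2=O(k/\rho)$. Independent uniform columns have both properties with high probability.

#### 2) Checking the Assumptions

In both cases these $2k$ vectors have coherence $O(\sqrt{\log k/k})$. Their squared spectral norm is at most
$$2+2\theta\|F\|^2+2kt^2=O(r/k).$$

For Assumption III, let $w=(w',w'')\in\mathbb R^{2k}$, and let $S'$ and $S''$ be the sums of the entries of $w'$ and $w''$. Keep the first three diagonal blocks of $\sum_pw_pu_pu_p^\top$. On the two blocks of size $\rho$, use $\|M\|_F^2\ge(\operatorname{tr}M)^2/\rho$. This gives
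$$w^\top Hw\ge\gamma^4\Big(\|w\|^2+\frac{2S'S''}{k}\Big)+\frac{S'^2+S''^2}{4k}\ge\frac{\|w\|^2}{4}.$$
The last step holds because $\gamma^4\ge1/4$ and the bracket equals $\|D_{w'}+OD_{w''}O^\top\|_F^2\ge0$.

Add $r-2k$ further vectors in an orthogonal copy of $\mathbb R^k$, chosen to satisfy the assumptions there as in Section II-E. Now $n=2k+2\rho+1=\Theta(k)$, and both $G$ and $H$ are block diagonal. Assumptions I–III therefore hold with $\tau=O(\sqrt{\log n})$.

#### 3) Violating the Necessary Condition

Take $w_p=1$ and $w_{k+p}=-1$ for $p\le k$, and let $w$ vanish elsewhere. In $W=\sum_pw_pu_pu_p^\top$, the first and last diagonal blocks cancel. The other two each have nuclear norm $\theta k$. Bounding the off-diagonal blocks separately gives
$$\|W\|_*\le2\theta k+4\sqrt{\theta\rho k}+4t\sqrt k+4\sqrt\theta\,tk=(2+o(1))\,\theta k, \tag{23}$$
because $\rho=4\theta^2k$, $t\le2\theta$ and $\theta\to0$.

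In case (a), the bound (23) is $(1+o(1))\sqrt k$. Let $s'$ and $s''$ be the signs of the two groups of $k$ vectors. The first block of $\sum_pw_ps_pu_p$ is $\gamma(s'-Os'')$, with squared norm $2\gamma^2(k-s'^\top Os'')$. By Hoeffding's inequality, $s'^\top Os''\le k/4$ with probability at least $1-e^{-k/32}$. The squared norm is then at least $(3/2-o(1))k$, which violates (22).

In case (b), all signs are positive. The last coordinate of $\sum_pw_pu_p$ is $2kt=4\theta k$, which exceeds the bound (23) for large $k$. So (22) fails here too. ∎

*Remark:* Assumption III cannot simply be dropped. The $2k$ vectors $e_p,o_p$ in $\mathbb R^k$ satisfy Assumptions I and II. For them $W=0$, so (22) fails unless $s'=Os''$.
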